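# A SHORT PROOF OF STRONG CONSISTENCY FOR THE MOVING WINDOW RULE WITH WEAKLY DEPENDENT FUNCTIONAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Younso's theorem on the strong consistency of the moving window rule for β-mixing data in a metric space. The proof bounds the probability of a wrong vote at one point and integrates this bound. It uses no coupling, no variance estimate and no quoted concentration inequality. It also gives more: α-mixing suffices, the local dependence assumption disappears, and the covering number in the condition on the smoothing factor is no longer squared. An example shows that the Besicovitch condition, which the original proof also uses, cannot be removed.

**Mathematics Subject Classification.** 62G08, 62H30.

**Keywords and phrases.** Moving window rule, strong consistency, mixing, covering number, Besicovitch condition.

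## 1. Introduction

Curves recorded over successive periods, such as daily electricity loads or pollution levels, are naturally viewed as dependent random elements of a function space. General accounts of such data can be found in [9, 12]. A simple way to classify a new curve is to take a majority vote among the observed curves close to it.

Let $(\mathcal F,\rho)$ be a separable metric space and let $(X,Y)$ be a random pair in $\mathcal F\times\{0,1\}$. Write $\mu$ for the law of $X$ and $\eta(x)=\mathbb P(Y=1\mid X=x)$. A classifier $g:\mathcal F\to\{0,1\}$ has error probability $L(g)=\mathbb P\{g(X)\ne Y\}$. The Bayes rule is $g^*=\mathbb I_{\{\eta\ge1/2\}}$, and $L^*=L(g^*)$. Disagreeing with $g^*$ at a point raises the conditional error there from $\min(\eta,1-\eta)$ to $\max(\eta,1-\eta)$. Hence (see also [8], Thm. 2.2)

$$L(g)-L^*=\int_{\mathcal F}|2\eta-1|\,\mathbb I_{\{g\ne g^*\}}\,d\mu. \tag{1.1}$$

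The training data $D_n$ are the terms $Z_1,\dots,Z_n$ of a stationary process $Z_i=(X_i,Y_i)$, $i\in\mathbb Z$. Each $Z_i$ has the law of $(X,Y)$, and the process is independent of $(X,Y)$. Let $h=h_n>0$ be a smoothing factor and let $B_{x,h}$ be the closed ball with center $x$ and radius $h$. The moving window rule is

$$g_n(x)=\begin{cases}1&\text{if }\ \sum_{i=1}^n(2Y_i-1)\,\mathbb I_{\{X_i\in B_{x,h}\}}>0,\\ 0&\text{otherwise.}\end{cases}$$

Its error probability is $L_n=\mathbb P\{g_n(X)\ne Y\mid D_n\}$. Strong consistency means that $L_n\to L^*$ with probability one.

For independent data, Abraham, Biau and Cadre [2] showed that the rule can fail in a general metric space, and gave sufficient conditions for consistency and strong consistency. Younso ([16], Thm. 4.1) extended their strong consistency theorem to β-mixing processes, and later to random fields [17]. The proof in [16] controls the $L^1(\mu)$ error of a regression estimate. It cuts the sample into blocks, makes them independent by Berbee's coupling lemma, and applies McDiarmid's inequality. A covariance calculation then bounds the mean error, and a further argument treats the part of the space outside a totally bounded set.

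Our aim is to prove that theorem without these steps. By (1.1), only the sign of the vote matters. We therefore discard a small deterministic set and bound the probability of a wrong vote at each remaining point, as Chaudhuri and Dasgupta [6] did for nearest neighbors with independent data. At a fixed point, the vote is a sum of variables with values in $\{-1,0,1\}$, and Markov's inequality is enough to control it.

## 2. Mixing coefficients and preliminaries

Put $\mathcal B_s=\sigma(Z_i,\ i\le s)$ and $\mathcal C_s=\sigma(Z_i,\ i\ge s)$.

**Definition 2.1.** For an integer $t\ge1$, the mixing coefficients of the process are

$$\alpha(t)=\sup_{s}\ \sup_{A\in\mathcal B_s,\ A'\in\mathcal C_{s+t}}|\operatorname{cov}(\mathbb I_A,\mathbb I_{A'})|,\qquad \beta(t)=\sup_s\ \mathbb E\sup_{A'\in\mathcal C_{s+t}}|\mathbb P(A'\mid\mathcal B_s)-\mathbb P(A')|.$$

The process is α-mixing if $\alpha(t)\to0$, and β-mixing if $\beta(t)\to0$.

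Since $\operatorname{cov}(\mathbb I_A,\mathbb I_{A'})=\mathbb E[\mathbb I_A(\mathbb P(A'\mid\mathcal B_s)-\mathbb P(A'))]$, we have $\alpha(t)\le\beta(t)$. We need only one lemma, which is proved in Section 5.

**Lemma 2.2.** *Let $\xi_i=f(Z_i)$, where $f$ is measurable with values in $\{-1,0,1\}$. Suppose that $b=\mathbb P(\xi_1\neq0)>0$ and that $\mathbb E\xi_1\ge2\epsilon b$ for some $\epsilon\in(0,1/2]$. Then, for all integers $n,p\ge1$,*

$$\mathbb P\Big(\sum_{i=1}^n\xi_i\le0\Big)\le\exp\Big(-\frac{\epsilon^2nb}{2p}\Big)+\frac{4\alpha(p)}{\epsilon^2b}.$$

**Remark 2.3.** Bounds made of an exponential term and a mixing term are classical, and are usually obtained by coupling (see [4, 13, 15]). The devices in our proof are also known. Splitting a sum into residue classes and recombining them by convexity goes back to Hoeffding [11]. Conditioning a mixing sequence on its past at lag $p$ is used in [1, 3], and averages of products over residue classes appear in [10]. No result from these papers is used below.

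## 3. Strong consistency in function space under α-mixing

For a totally bounded set $\mathcal G\subset\mathcal F$, let $\mathcal N(r,\mathcal G)\ge1$ be the least number of open balls of radius $r$ needed to cover $\mathcal G$. We recall the three assumptions of [16], with their original numbers.

**Assumption 3.1.** The Borel sets $\mathcal F_1\subset\mathcal F_2\subset\cdots$ are totally bounded, and their union has $\mu$-measure one.

**Assumption 3.2** (local dependence). For some $C>0$, the bound $\mathbb P(X_i\in B_{x,h},\,X_j\in B_{x,h})\le C\mu(B_{x,h})^{1+\epsilon_1}$ holds whenever $i\ne j$, $x\in\bigcup_k\mathcal F_k$ and $0<\epsilon_1\le1$.

**Assumption 3.3** (Besicovitch condition). Let $\bar\eta_h(x)=\mu(B_{x,h})^{-1}\int_{B_{x,h}}\eta\,d\mu$, with $0/0=0$. Then $\bar\eta_h\to\eta$ in $\mu$-measure as $h\to0$.

Given positive integers $k_n$, we write $N_n=\mathcal N(h_n/2,\mathcal F_{k_n})$.

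**Theorem 3.4.** *Suppose that Assumptions 3.1 and 3.3 hold and that $h_n\to0$. If there are positive integers $k_n$ and $p_n$ such that*

$$\mu(\mathcal F_{k_n}^c)\to0,\qquad\sum_{n\ge1}N_n\,\alpha(p_n)<\infty,\qquad\frac{n}{p_nN_n\log n}\to\infty, \tag{3.1}$$

*then $L_n\to L^*$ with probability one.*

Younso's theorem is a special case.

**Corollary 3.5** ([16], Thm. 4.1). *Let $\mathcal F$ be Polish, let Assumptions 3.1–3.3 hold, and let $\beta(t)\le Ct^{-\theta}$ for all $t\ge1$, with $\theta>2$. Suppose that $h_n\to0$ and that, for an increasing sequence $(k_n)$ and integers $p_n\in[1,n/2]$ tending to infinity,*

$$\sum_{n}\mu(\mathcal F_{k_n}^c)<\infty,\qquad\sum_{n}N_n\,p_n^{-\theta}<\infty,\qquad\frac{n}{p_nN_n^2\log n}\to\infty. \tag{3.2}$$

*Then $L_n\to L^*$ with probability one.*

Indeed, (3.2) implies (3.1), because $\alpha(p_n)\le Cp_n^{-\theta}$ and $N_n\ge1$.

**Remark 3.6.** Suppose that $N_n\asymp n^\gamma$ and that the mixing coefficients are $O(t^{-\theta})$. Corollary 3.5 requires $\theta>2$ and $\gamma<(\theta-1)/(2\theta+1)$. Theorem 3.4 allows $\theta>1$ and $\gamma<(\theta-1)/(\theta+1)$, by taking $p_n\asymp n^\delta$ with $(1+\gamma)/\theta<\delta<1-\gamma$. For independent data one may take $p_n=1$.

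## 4. The role of the Besicovitch condition

The printed statement of Theorem 4.1 in [16] lists only Assumptions 3.1 and 3.2. Its proof also uses Assumption 3.3: it invokes equation (6.9) of that paper, which rests on Lemma 3.5 there. We have restored this hypothesis in Corollary 3.5, because the statement is false without it.

**Proposition 4.1.** *There is an example with a compact space $\mathcal F$ and independent data in which every hypothesis of Corollary 3.5 except Assumption 3.3 holds, while $L^*=0$ and $\liminf_n L_n\ge1/2$ with probability one.*

Inconsistency of local rules in metric spaces is well known (see [2, 5]). Our example is a variant of a construction of Preiss [14], presented in [7] for the nearest neighbor rule. We include it to check the particular hypotheses (3.2). It plays no part in the proof of Theorem 3.4.

## 5. Proofs

*Proof of Lemma 2.2.* Put $a=\epsilon^2b$, $U_i=e^{-\epsilon\xi_i}$ and $V_i=\mathbb E(U_i\mid\mathcal B_{i-p})>0$. Define

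$$M=\prod_{i=1}^n\Big(\frac{U_i}{V_i}\Big)^{1/p},\qquad R=\sum_{i=1}^n(V_i-\mathbb EV_i)^+ .$$

The inequality between the geometric and arithmetic means gives

$$M\le\frac1p\sum_{r=1}^p\ \prod_{\substack{1\le i\le n\\ i\equiv r\ (\mathrm{mod}\ p)}}\frac{U_i}{V_i}.$$

In each product, the factor with index $i$ has conditional mean one given $\mathcal B_{i-p}$, and the earlier factors are $\mathcal B_{i-p}$-measurable. Removing the factors from last to first shows that each product has mean one. Thus $\mathbb EM\le1$.

Next, the event $A=\{V_i>\mathbb EV_i\}$ belongs to $\mathcal B_{i-p}$, so

$$\begin{aligned}\mathbb E(V_i-\mathbb EV_i)^+&=\operatorname{cov}(\mathbb I_A,U_i)\\&=(e^{\epsilon}-1)\operatorname{cov}(\mathbb I_A,\mathbb I_{\{\xi_i=-1\}})+(e^{-\epsilon}-1)\operatorname{cov}(\mathbb I_A,\mathbb I_{\{\xi_i=1\}})\le2\alpha(p).\end{aligned}$$

Thus $\mathbb ER\le2n\alpha(p)$.

Finally, $e^{-u}\le1-u+u^2$ for $|u|\le1$, so $\mathbb EV_i=\mathbb EU_i\le1-2\epsilon^2b+\epsilon^2b=1-a$. It follows that

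$$\log V_i\le V_i-1\le(V_i-\mathbb EV_i)^+-a.$$

If $\sum_i\xi_i\le0$, then $\prod_iU_i\ge1$, and therefore $p\log M+R\ge na$. One of the two terms on the left is then at least $na/2$. By Markov's inequality,

$$\mathbb P\Big(\sum_{i=1}^n\xi_i\le0\Big)\le\mathbb P\big(M\ge e^{na/(2p)}\big)+\mathbb P\Big(R\ge\frac{na}2\Big)\le e^{-na/(2p)}+\frac{4\alpha(p)}a.\qquad\square$$

*Proof of Theorem 3.4.* Fix $\epsilon\in(0,1/4)$, write $h=h_n$, and consider the deterministic set

$$G_n=\Big\{x\in\mathcal F_{k_n}:\ |\eta(x)-\tfrac12|>2\epsilon,\quad|\bar\eta_h(x)-\eta(x)|\le\epsilon,\quad\mu(B_{x,h})\ge\frac{\epsilon}{N_n}\Big\}.$$

Let $T_n=\mu\{x\in G_n:\ g_n(x)\ne g^*(x)\}$.

Cover $\mathcal F_{k_n}$ by $N_n$ balls of radius $h/2$. If one of them contains $x$, it is contained in $B_{x,h}$. Hence every $x\in\mathcal F_{k_n}$ with $\mu(B_{x,h})<\epsilon/N_n$ lies in a covering ball of mass less than $\epsilon/N_n$, and these points have total mass at most $\epsilon$. The points where $|\eta-\frac12|\le2\epsilon$ contribute at most $4\epsilon$ to (1.1). Consequently,

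$$0\le L_n-L^*\le5\epsilon+\mu(\mathcal F_{k_n}^c)+\mu\{|\bar\eta_h-\eta|>\epsilon\}+T_n. \tag{5.1}$$

The two middle terms on the right tend to zero, by (3.1) and Assumption 3.3.

Now fix $x\in G_n$, let $s$ be the sign of $\eta(x)-\frac12$, and put $\xi_i=s(2Y_i-1)\mathbb I_{\{X_i\in B_{x,h}\}}$. Then

$$b=\mathbb P(\xi_1\ne0)=\mu(B_{x,h})\ge\frac\epsilon{N_n},\qquad\mathbb E\xi_1=2s\big(\bar\eta_h(x)-\tfrac12\big)\,b\ge2\epsilon b.$$

Moreover, $g_n(x)\ne g^*(x)$ implies $\sum_i\xi_i\le0$. By Fubini's theorem and Lemma 2.2,

$$\mathbb ET_n=\int_{G_n}\mathbb P\{g_n(x)\ne g^*(x)\}\,\mu(dx)\le\exp\Big(-\frac{\epsilon^3n}{2p_nN_n}\Big)+\frac{4N_n\alpha(p_n)}{\epsilon^3}.$$

By (3.1), the first term is at most $n^{-2}$ for large $n$, and the second is summable. So $\sum_nT_n$ has finite mean, and $T_n\to0$ with probability one. Then (5.1) gives $\limsup_n(L_n-L^*)\le5\epsilon$ with probability one. Letting $\epsilon\to0$ along a sequence proves the theorem. $\square$

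*Proof of Proposition 4.1.* Take a rooted tree in which each vertex of depth $j\ge0$ has $2^{j+2}$ children, joined to it by edges of length $2^{-j-1}$. Let $m_j$ be the number of vertices of depth $j$, so that $m_{j+1}=2^{j+2}m_j$.

Let $\mathcal F$ be the completion of the vertex set for the path metric. It consists of the vertices and the infinite branches from the root. A branch is at distance $2^{-j}$ from its vertex of depth $j$. Two branches whose last common vertex has depth $l$ are at distance $2^{1-l}$. Every point is within $2^{-j}$ of one of the finitely many vertices of depth at most $j$, so $\mathcal F$ is compact. It may be regarded as a function space through the isometry $x\mapsto\rho(x,\cdot)$ into $C(\mathcal F)$.

Give each vertex of depth $j$ the mass $u_j=2^{-j-2}/m_j$ and the label 1. These masses sum to $1/2$. Spread the remaining mass $1/2$ uniformly over the branches, with label 0. The label is a function of $X$, so $L^*=0$. Let the data be independent. Then $\alpha(t)=\beta(t)=0$ for all $t\geq1$, and Assumption 3.2 holds with $C=1$. Assumption 3.1 holds with $\mathcal F_k=\mathcal F$.

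For $h_n\in(0,1]$, define $j=j_n$ by $2^{-j}\le h_n<2^{1-j}$. Let $h_n$ decrease to zero so slowly that $\mathcal N(h_n/2,\mathcal F)\le n^{1/8}$ and $u_{j_n}\ge n^{-1/8}$ for large $n$. Then (3.2) holds with $k_n=n$, $\theta=3$ and $p_n=\lfloor\sqrt n\rfloor$.

Let $x$ be a branch, and let $b_1$ and $b_0$ be the masses of the vertices and of the branches in $B_{x,h}$. This ball contains the vertex of $x$ of depth $j$, so $b_1\ge u_j$. Every branch in the ball passes through the vertex of $x$ of depth $j+1$, so $b_0\le1/(2m_{j+1})=u_j/2$. Therefore $\xi_i=(2Y_i-1)\mathbb I_{\{X_i\in B_{x,h}\}}$ has mean $b_1-b_0\ge(b_1+b_0)/3$. Lemma 2.2, with $p=1$ and $\epsilon=1/6$, gives

$$\mathbb P\{g_n(x)=0\}\le\exp(-n^{7/8}/72)$$

for large $n$, uniformly over all branches $x$. Integrating in $x$ and summing over $n$ shows that, with probability one, the mass of the correctly classified branches tends to zero. Hence $\liminf_nL_n\ge1/2$. $\square$

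## 6. Conclusion

We have obtained the strong consistency of the moving window rule from one elementary bound on a wrong vote and a covering argument. The proof gives the theorem of [16] under weaker conditions on the dependence, on the smoothing factor and on the tails of $\mu$. We have also shown that the Besicovitch condition must be kept among its hypotheses, even for independent data in a compact space.
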